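# Uniformity in the scale for non-linear functionals of smoothed fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z_\varepsilon$ be the normalized second derivative of a fractional Brownian motion smoothed at scale $\varepsilon$. Let $S_g(\varepsilon)=\varepsilon^{-1/2}\int_0^1g(Z_\varepsilon(u))\,du$, where $g$ is centered and square integrable for the law of a standard Gaussian variable $N^*$. Berzin and León proved that the finite-dimensional distributions of $c\mapsto S_g(\varepsilon c)$ converge. We study convergence in the uniform norm on compact intervals of scales, for every $0<H<1$ and without any smoothness of $g$. For second order increments, square integrability is enough. For a compactly supported $C^4$ kernel and a nondecreasing weight $w\ge1$, the condition $\mathbb E[g^2(N^*)w(|g(N^*)|)]<\infty$ is enough if and only if $\int_1^\infty dx/(xw(x))<\infty$. For both types of kernel, convergence holds in the Sobolev space $W^{1/2,2}$ under square integrability alone. We deduce strong consistency and asymptotic normality for regression estimators of $H$ whose scales depend on the data, provided that, for the normality, the design converges.

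**Key words:** *functional central limit theorem, fractional Brownian motion, Hurst parameter, occupation densities, tightness.*

## 1 Introduction

This paper is about the fluctuations of a smoothed fractional Brownian motion $b_H$ observed at a whole interval of scales. Let $b_H^\varepsilon=\varphi_\varepsilon*b_H$, and let $Z_\varepsilon$ be the second derivative of $b_H^\varepsilon$, normalized to have variance one. Berzin and León [5] estimate $H$ by a regression over finitely many scales $\varepsilon c_i$. Their main result, Theorem 3.2 of [5], says that for every centered $g$ which is square integrable for the Gaussian measure, the process
$$S_g(\varepsilon c)=\frac1{\sqrt{\varepsilon c}}\int_0^1g(Z_{\varepsilon c}(u))\,du,\qquad c>0,$$
converges in finite-dimensional distributions to a cylindrical Gaussian process $X$. This gives no control of suprema over $c$, or of scales selected from the data.

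That theorem belongs to the family started by Breuer and Major [6]. Functional versions have mostly concerned the *time* variable, that is, the upper limit of the sum or integral. Tightness in time was obtained under a moment of order $p>2$ in [12] and [7], and recently under a second moment in [10] (with an extra covariance assumption), [11] and [3]. A Hilbert-valued theorem is given in [8]. For the *scale* variable, the closest result we know is the functional limit theorem of Bardet and Bertrand [2] for the empirical variance of wavelet coefficients, which corresponds to a quadratic $g$.

The two variables behave differently. A time increment is an integral over a short interval. A scale increment moves the argument of $g$ at every instant, and $g$ is only measurable, so even the continuity of $S_g(\varepsilon\,\cdot)$ needs a proof. The answer turns out to depend on the kernel. We prove the following on every compact interval $I\subset(0,\infty)$.

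- If $Z_\varepsilon$ is the normalized second order increment of $b_H$, convergence holds in $C(I)$ with no hypothesis on $g$ beyond those of [5].
- If $\varphi$ is $C^4$, this is false, even for some $C^\infty$ functions $g$. A moment condition $\mathbb E[g^2(N^*)w(|g(N^*)|)]<\infty$, with $w\ge1$ nondecreasing, implies convergence in $C(I)$ exactly when
$$\int_1^\infty\frac{dx}{x\,w(x)}<\infty.\tag{1}$$
The same test decides whether the moment condition implies that $\int_0^1g(Z_\varepsilon(u))\,du\to0$ almost surely. Almost sure results of this type, for continuous functions of polynomial growth, follow from [5]; see also [1].
- In both cases convergence holds in $W^{1/2,2}(I)$ for every centered square integrable $g$.

The sufficiency of (1) and the Sobolev convergence hold for all the $C^2$ kernels of [5] when $H\ge1/2$, and for all $C^3$ kernels when $H<1/2$. For the remaining $C^2$ kernels we obtain convergence in $C(I)$ under one sufficiently high moment, which we do not claim to be optimal.

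The proofs rest on two estimates. Integration in time produces half a derivative in the scale, uniformly over the Wiener chaoses. For bounded $g$, it also produces Hölder continuity in high moments. Interpolating between the two gives (1). The obstruction for smooth kernels comes from the exceptional scales at which $Z_\varepsilon$ is tangent to a given level.

Section 2 fixes the hypotheses, Section 3 states the results, and Section 4 proves them.

## 2 Hypotheses and notation

Let $0<H<1$, and let $b_H$ be a continuous fractional Brownian motion with $\operatorname{var}b_H(1)=v_{2H}^2=[\Gamma(2H+1)\sin(\pi H)]^{-1}$. The kernel always satisfies (K0) or (K2) below.

**(K0)** $\varphi$ is a $C^2$ probability density supported in $[-1,1]$.

**(K1)** (K0) holds and $\int|x|^{5-2H}|\hat\varphi(x)|^2dx<\infty$.

**(K2)** $\varphi=1_{[-1,0]}*1_{[-1,0]}$.

The kernels considered in [5] are those of (K0) and (K2). By Plancherel's identity, (K0) implies (K1) if $H\ge1/2$ or if $\varphi\in C^3$. With $\varphi_\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)$, put
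$$Z_\varepsilon(t)=\frac{\varepsilon^{2-H}\ddot b_H^\varepsilon(t)}{\sigma_{2H}},\qquad\sigma_{2H}^2=\frac1{2\pi}\int|x|^{3-2H}|\hat\varphi(x)|^2dx.$$
Under (K2), $\varepsilon^2\ddot b_H^\varepsilon(t)=b_H(t+2\varepsilon)-2b_H(t+\varepsilon)+b_H(t)$.

We write $\phi$ for the density of $N^*$. The function $g$ is Borel and belongs to $L^2(\phi(x)dx)$. Its norm is $\|g\|_{2,\phi}$ and its Hermite expansion is $\sum\hat g_nH_n$. It is *centered* if $\hat g_0=0$. Set
$$\rho(x,b,c)=\mathbb E[Z_b(x)Z_c(0)],\qquad\rho_g(b,c)=\frac1{\sqrt{bc}}\sum_{n\ge1}n!\,\hat g_n^2\int\rho^n(x,b,c)\,dx,$$
and let $X_g$ be the centered Gaussian process with covariance $\rho_g$. We use the following result.

**Theorem A** ([5], Theorem 3.2 and Lemma 3.1). *For centered $g$, the finite-dimensional distributions and the covariances of $S_g(\varepsilon\,\cdot)$ converge to those of $X_g$ as $\varepsilon\to0$.*

The case (K2) is only indicated in [5]. Since $\rho(\cdot,b,c)$ is integrable, it also follows from the continuous Breuer–Major theorem [7] for each $H_n$, the Peccati–Tudor theorem [14], and truncation of the Hermite expansion.

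The interval $I\subset(0,\infty)$ is compact and nondegenerate. For $0<s<1$, the squared norm of $W^{s,2}(I)$ is
$$\int_If^2+\iint_{I^2}\frac{|f(b)-f(c)|^2}{|b-c|^{1+2s}}\,db\,dc.$$
The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $\Rightarrow$ denotes convergence in law. Constants $\mathbf C$ may depend on $H$, $\varphi$, $I$ and fixed exponents. Constants $\mathbf C_g$ may also depend on $g$.

## 3 Results

### 3.1 Convergence in a Sobolev space

**Theorem 3.1** *Assume (K1) or (K2). For every centered $g\in L^2(\phi(x)dx)$,*
$$S_g(\varepsilon\,\cdot)\Rightarrow X_g\quad\text{in }W^{1/2,2}(I).$$
*Moreover, $\mathbb E|X_g(b)-X_g(c)|^2\le\mathbf C\|g\|_{2,\phi}^2|b-c|$ on $I$. Hence $X_g$ has a version which is Hölder continuous of every order less than $1/2$.*

### 3.2 Uniform convergence

A *weight* is a nondecreasing function $w:[0,\infty)\to[1,\infty)$. The next two theorems are the main results.

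**Theorem 3.2** *Let $g\in L^2(\phi(x)dx)$ be centered, and assume one of the following.*

*(i) (K1) holds, and $\mathbb E[g^2(N^*)w(|g(N^*)|)]<\infty$ for a weight satisfying (1).*

*(ii) (K0) holds, and $\mathbb E|g(N^*)|^{p_H}<\infty$, where $p_H$ is a finite exponent depending only on $H$.*

*(iii) (K2) holds.*

*Then, almost surely, the integral defining $S_g(\varepsilon)$ converges absolutely for all $\varepsilon>0$ and is continuous in $\varepsilon$. Furthermore,*
$$S_g(\varepsilon\,\cdot)\Rightarrow X_g\quad\text{in }C(I),$$
*and for $0<\varepsilon\le1$ and $y>0$,*
$$\mathbb P\Big(\sup_{c\in I}|S_g(\varepsilon c)|>y\Big)\le\mathbf C_g\,(y^{-2}+\varepsilon).\tag{2}$$

**Theorem 3.3** *Let $\varphi$ be a $C^4$ kernel satisfying (K0), and let $w$ be a weight for which (1) fails. There are a centered $C^\infty$ function $g$ with $\mathbb E[g^2(N^*)w(|g(N^*)|)]<\infty$ and a sequence $\varepsilon_k\to0$ such that*
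$$\sup_{c\in I}\int_0^1g(Z_{\varepsilon_kc}(u))\,du\longrightarrow+\infty\quad\text{in probability}.$$
*In particular, $(S_g(\varepsilon_k\,\cdot))_k$ is not tight in $C(I)$, and $\limsup_{\varepsilon\to0}\int_0^1g(Z_\varepsilon(u))\,du=+\infty$ almost surely.*

**Remark 1:** For $C^4$ kernels, integrability of $g^2\log^r(e+|g|)$ is therefore sufficient if and only if $r>1$.

**Remark 2:** Since $W^{s,2}(I)$ embeds in $C(I)$ for $s>1/2$, the case $w=1$ shows that the exponent $1/2$ in Theorem 3.1 cannot be increased for these kernels.

### 3.3 Almost sure convergence and estimation of the Hurst parameter

**Corollary 3.1** *Under any of the hypotheses of Theorem 3.2, almost surely,*
$$\int_0^1g(Z_\varepsilon(u))\,du=o\big(\sqrt\varepsilon\log(1/\varepsilon)\big)$$
*as $\varepsilon\to0$ through all real values.*

For $\beta>-1/2$, $\beta\ne0$, define
$$\Lambda_\beta(\varepsilon)=\frac1\beta\log\int_0^1|\ddot b_H^\varepsilon(u)|^\beta du,\qquad g_\beta(x)=\frac1\beta\Big(\frac{|x|^\beta}{\mathbb E|N^*|^\beta}-1\Big).$$
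Let also $\Lambda_0(\varepsilon)=\int_0^1\log|\ddot b_H^\varepsilon(u)|\,du$ and $g_0(x)=\log|x|-\mathbb E\log|N^*|$. Let $\mathcal M$ be the set of signed measures on $I$ whose total variation is at most a fixed constant and which satisfy $\mu(I)=0$ and $\int\log c\,\mu(dc)=1$. Put
$$\hat H_\beta(\mu)=2+\int\Lambda_\beta(\varepsilon c)\,\mu(dc).$$
The least squares estimators of [5] correspond to $\beta\ge0$ and a fixed $\mu$ with finite support.

**Corollary 3.2** *Assume either (K1) or (K2) with $\beta>-1/2$, or (K0) with $\beta\ge0$.*

*1) Almost surely, $\sup_{\mu\in\mathcal M}|\hat H_\beta(\mu)-H|=o(\sqrt\varepsilon\log(1/\varepsilon))$.*

*2) If random measures $\mu_\varepsilon\in\mathcal M$ converge weakly, in probability, to a deterministic $\mu$, then*
$$\frac{\hat H_\beta(\mu_\varepsilon)-H}{\sqrt\varepsilon}\Rightarrow\mathcal N\Big(0,\iint\sqrt{bc}\,\rho_{g_\beta}(b,c)\,\mu(db)\mu(dc)\Big).$$

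In particular, the logarithmic estimator, shown in [5] to be weakly consistent, is strongly consistent.

## 4 Proofs

### 4.1 Reduction and inequalities for blocks

Multiplying $\varepsilon$ by a constant, we may take $I=[a,a+1]$. For $T\ge1$ and $g$ not necessarily centered, put
$$F_Tg(c)=\frac1{\sqrt T}\int_0^T\big(g(Z_c(t))-\mathbb Eg(N^*)\big)\,dt.$$
The continuous fields $(Z_{\varepsilon c}(\varepsilon t))$ and $(Z_c(t))$ have the same law. We may therefore replace $S_g(\varepsilon c)$ by $c^{-1/2}F_{1/\varepsilon}g(c)$.

For an interval $J\subset[0,1]$, let $Y_Jg(c)=\int_Jg(Z_c(t))\,dt$. By stationarity in $t$, $\sqrt T\,F_Tg$ is a sum of $\lceil T\rceil$ blocks, each distributed as some $Y_Jg-\mathbb EY_Jg$. All estimates below are uniform in $J$.

Put $\alpha=1$ under (K1) and $\alpha=H$ otherwise. For $b,c\in I$,
$$\|Z_b(s)-Z_c(t)\|_2\le\mathbf C(|s-t|+|b-c|)^\alpha.\tag{3}$$
With exponent $H$ this holds for every kernel, since $Z_c(t)=\sigma_{2H}^{-1}c^{-H}\int b_H(t-cy)\,\ddot\varphi(dy)$ and $\ddot\varphi$ is a finite measure. Under (K1), the compactly supported functions $\varphi(y)$ and $y\varphi(y)$ both belong to $W^{5/2-H,2}(\mathbb R)$. The spectral representation can then be differentiated in $t$ and $c$, which gives exponent $1$.

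Fix $t_0\le\min(1,a)/4$ so small that $\rho(x,b,c)\ge1/2$ whenever $|x|,|b-c|\le t_0$. Under (K1) or (K2) we may also assume that
$$1-\rho(x,c,c)\ge\mathbf C^{-1}|x|^{2\alpha},\qquad|x|\le t_0.\tag{4}$$
Under (K1) this follows from the spectral formula. Under (K2), direct computation gives $1-\rho(x,1,1)=3|x|^{2H}/(4-2^{2H})+O(x^2)$.

For compactly supported $u$ such that $\ddot u$ is a finite measure, let $B(u)=\int b_H(x)\,\ddot u(dx)$. This extends to an isonormal process on the completion $\mathfrak H$ for the norm
$$\|u\|_{\mathfrak H}^2=\frac1{2\pi}\int|x|^{3-2H}|\hat u(x)|^2dx.$$
We have $Z_c(t)=B(u_{t,c})$, where $u_{t,c}=\sigma_{2H}^{-1}c^{2-H}\varphi_c(t-\cdot)$.

If $u$ is supported in an interval of length $L$, then $|\hat u|^2\le L\int u^2$. The frequencies $|x|\le1/L$ thus carry at most a fraction $1/\pi$ of $\int u^2$, and so
$$\int|u|\le\mathbf C_L\|u\|_{\mathfrak H}.\tag{5}$$
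If $u$ and $v$ have disjoint supports, integration by parts in the covariance of $b_H$ shows that $\langle u,v\rangle_{\mathfrak H}$ is a constant times $\iint u(x)v(y)|x-y|^{2H-4}dx\,dy$.

Let $\mathfrak H_k$ be the closed span of $\{u_{t,c}:t\in[k,k+1],\,c\in I\}$, and let $\mathcal F_k$ be the $\sigma$-field generated by $B(\mathfrak H_k)$. By (5), for $u_k\in\mathfrak H_k$,
$$|\langle u_k,u_l\rangle_{\mathfrak H}|\le\mathbf C(1+|k-l|)^{2H-4}\|u_k\|_{\mathfrak H}\|u_l\|_{\mathfrak H},\quad\text{hence}\quad\Big\|\sum_ku_k\Big\|_{\mathfrak H}^2\le\mathbf C\sum_k\|u_k\|_{\mathfrak H}^2.\tag{6}$$

The next lemma is a Rosenthal inequality for blocks. The use of Meyer's inequalities for such bounds follows Nourdin and Nualart [12].

**Lemma 4.1** *Let $q\ge2$ be a power of $2$. For finitely many centered $\mathcal F_k$-measurable variables $Y_k\in L^q$ and $Y_{k,i}\in L^2$,*
$$\mathbb E\Big|\sum_kY_k\Big|^q\le\mathbf C\Big[\Big(\sum_k\mathbb EY_k^2\Big)^{q/2}+\sum_k\mathbb E|Y_k|^q\Big],\tag{7}$$
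$$\mathbb E\max_{i\le n}\Big|\sum_kY_{k,i}\Big|^2\le\mathbf C\,n^{2/q}\sum_k\mathbb E\max_{i\le n}Y_{k,i}^2.\tag{8}$$

*Proof of Lemma 4.1.* Let $R=D(-\mathcal L)^{-1/2}$, where $D$ is the Malliavin derivative and $\mathcal L$ the Ornstein–Uhlenbeck generator. Meyer's inequalities ([13], Section 1.5) state that for centered $Y$ the norms $\|Y\|_q$ and $\|RY\|_{L^q(\Omega;\mathfrak H)}$ are equivalent. They are equal when $q=2$.

The variable $RY_k$ is $\mathcal F_k$-measurable and takes values in $\mathfrak H_k$. With $U_k=\|RY_k\|_{\mathfrak H}^2$, (6) gives
$$\mathbb E\Big|\sum Y_k\Big|^q\le\mathbf C\,\mathbb E\Big(\sum U_k\Big)^{q/2}.$$
This proves (7) for $q=2$. For $q\ge4$, let $A=\sum\mathbb EU_k+(\sum\mathbb EU_k^{q/2})^{2/q}$. Hölder's inequality gives $\sum\mathbb EU_k^2\le A^2$. Applying (7) with exponent $q/2$ to the variables $U_k-\mathbb EU_k$, we get $\mathbb E(\sum U_k)^{q/2}\le\mathbf CA^{q/2}$. Since $\mathbb EU_k=\mathbb EY_k^2$ and $\mathbb EU_k^{q/2}\le\mathbf C\,\mathbb E|Y_k|^q$, (7) follows by induction.

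For (8), put $G_k=\max_i|Y_{k,i}|$ and $s^2=\sum\mathbb EG_k^2$. Split $Y_{k,i}$ according to whether $G_k\le s$, and center both parts. By (7), each sum of the first parts has $L^q$ norm at most $\mathbf Cs$. The maximum of these sums therefore has norm at most $\mathbf Cn^{1/q}s$. All sums of the second parts are bounded by $\Sigma+\mathbb E\Sigma$, where $\Sigma=\sum G_k1_{\{G_k>s\}}$. Finally, $\mathbb E\Sigma\le s$, and $\operatorname{var}\Sigma\le\mathbf Cs^2$ by (7). $\square$

In particular, $\|F_Tg(c)\|_2\le\mathbf C\|g\|_{2,\phi}$. For a function $f$ on $I$, let
$$\omega_j(f)=\max_{0\le i<2^j}\big|f(a+(i+1)2^{-j})-f(a+i2^{-j})\big|.$$
If $f$ is continuous, dyadic chaining gives
$$\sup_I|f|\le|f(a)|+\sum_{j\ge0}\omega_j(f),\qquad\sup_{|b-c|\le2^{-m}}|f(b)-f(c)|\le3\sum_{j\ge m}\omega_j(f).\tag{9}$$

### 4.2 Convergence in $W^{1/2,2}(I)$

**Lemma 4.2** *Assume (K1) or (K2), and put $\tau_n=n^{-1/(2\alpha)}$. There is $\nu\in(1/2,1]$ such that, with $h=|b-c|$,*
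$$\mathbb E|Y_Jg(b)-Y_Jg(c)|^2+\mathbb E|F_Tg(b)-F_Tg(c)|^2\le\mathbf C\sum_{n\ge1}n!\,\hat g_n^2\,\tau_n\min\{1,(h/\tau_n)^{2\nu}\}.\tag{10}$$

*Proof of Lemma 4.2.* By (7), the triangle inequality and orthogonality of the chaoses, it suffices to treat $Y_Jg$ with $|J|\le t_0$ and $g=H_n/\sqrt{n!}$. By (4),
$$\mathbb E[Y_Jg(c)^2]\le\int_{|x|\le t_0}\rho^n(x,c,c)\,dx\le\mathbf C\tau_n.$$
So we may assume that $h\le t_0\tau_n$.

Fix $|x|\le t_0$ and put $y=|x|+h$. Consider the four numbers $\rho(x,b',c')$ with $b',c'\in\{b,c\}$. Let $m$ be the largest of them, $e$ their diameter, and
$$D_n=\rho^n(x,b,b)+\rho^n(x,c,c)-\rho^n(x,b,c)-\rho^n(x,c,b).$$
The quantity to be estimated is at most $\int_{|x|\le t_0}|D_n|\,dx$. The four numbers lie in $[1/2,1]$, so Taylor's formula gives
$$|D_n|\le\mathbf Cm^n\big(n|D_1|+n^2e^2\big).$$
Recall that $1-\rho(x,b',c')=\frac12\|Z_{b'}(x)-Z_{c'}(0)\|_2^2$. By (3) and (4), $m\le1-\mathbf C^{-1}|x|^{2\alpha}+\mathbf Ch^{2\alpha}$. Since $nh^{2\alpha}\le1$, it follows that $m^n\le\mathbf Ce^{-ny^{2\alpha}/\mathbf C}$.

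Take $\nu=\alpha$ if $\alpha>1/2$, and $\nu=(1+\alpha)/2$ otherwise. We claim that
$$e\le\mathbf Cy^{2\alpha}(h/y)^\nu,\qquad|D_1|\le\mathbf Cy^{2\alpha}(h/y)^{2\nu}.\tag{11}$$
Indeed, (3) gives $e\le\mathbf Cy^\alpha h^\alpha$. It also gives $|D_1|\le\mathbf Ch^{2\alpha}$, because $D_1$ is the covariance of two scale increments. This proves (11) if $\alpha>1/2$ or $|x|\le4h$.

In the remaining case, (K2) holds and $H\le1/2$. With $(\pi_0,\pi_1,\pi_2)=(1,-2,1)$, the correlation $\rho(x,b',c')$ is a constant times
$$(b'c')^{-H}\sum_{i,j=0}^2\pi_i\pi_j|x+ib'-jc'|^{2H}.$$
Let $b'$ and $c'$ vary between $b$ and $c$. The arguments with $i\ne j$ stay away from zero, and those with $i=j$ have modulus comparable to $y$. Thus the first derivatives in $(b',c')$ are $O(y^{2H-1})$ and the mixed derivative is $O(y^{2H-2})$. This gives (11) with $1$ in place of $\nu$, which is stronger because $h\le y$.

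As $2\alpha-2\nu>-1$, we conclude that
$$\int_{|x|\le t_0}|D_n|\,dx\le\mathbf Ch^{2\nu}\int_0^\infty(ny^{2\alpha}+n^2y^{4\alpha})\,y^{-2\nu}e^{-ny^{2\alpha}/\mathbf C}dy\le\mathbf Ch^{2\nu}\tau_n^{1-2\nu}.\qquad\square$$

Because $2\nu>1$, the right side of (10) is at most $\mathbf Ch\|g\|_{2,\phi}^2$. Integrating (10) against $h^{-2}dh$, or summing it over all dyadic increments, we also obtain
$$\mathbb E\|F_Tg\|_{W^{1/2,2}}^2\le\mathbf C\|g\|_{2,\phi}^2,\qquad\sum_{j\ge0}\|\omega_j(F_Tg)\|_2^2\le\mathbf C\|g\|_{2,\phi}^2.\tag{12}$$

*Proof of Theorem 3.1.* The covariances converge, so $\sqrt c\,X_g(c)$ also satisfies (10) and (12). This gives the increment bound. Hölder continuity follows because $X_g$ is Gaussian.

Let $g$ be a polynomial and $1/2<s<\nu$. By (10), $\mathbb E\|F_Tg\|_{W^{s,2}}^2$ is bounded in $T$. The space $W^{s,2}(I)$ embeds compactly in $W^{1/2,2}(I)\cap C(I)$. Hence the family is tight there, and Theorem A identifies the limit.

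For general $g$, let $g^{(n)}$ be its Hermite truncation of order $n$. By (12), $F_T(g-g^{(n)})$ and $X_{g-g^{(n)}}$ tend to zero in $L^2(\Omega;W^{1/2,2})$, uniformly in $T$. Since $X_g$ is distributed as the independent sum $X_{g^{(n)}}+X_{g-g^{(n)}}$, the theorem follows. $\square$

### 4.3 Convergence in $C(I)$

#### 4.3.1 Bounded functions

**Lemma 4.3** *Assume (K0) or (K2). There is $\delta>0$, depending only on $H$, such that for all bounded Borel $g$ and all $T\ge1$,*
$$\|\omega_j(F_Tg)\|_2\le\mathbf C\,2^{-\delta j}\sup|g|.$$

*Proof of Lemma 4.3.* We first show that for $t_1,\dots,t_n\in[0,1]$,
$$\operatorname{var}\big(Z_c(t_1)\mid Z_c(t_2),\dots,Z_c(t_n)\big)^{1/2}\ge\mathbf C_n^{-1}\prod_{i\ge2}|t_1-t_i|.\tag{13}$$
Let $P(t)=\prod_{i\ge2}(t-t_i)$. Convolution with $\varphi_c$ acts on polynomials by a triangular matrix with unit diagonal. So $P=\varphi_c*Q$ for a polynomial $Q$ of the same degree, with coefficients bounded by $\mathbf C_n$. Every $u=u_{t_1,c}-\sum_{i\ge2}\lambda_iu_{t_i,c}$ satisfies $\int uQ=\sigma_{2H}^{-1}c^{2-H}P(t_1)$. Now (5) gives (13).

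Assume $|g|\le1$. Let $\psi$ be an even real Schwartz function with $\hat\psi=1$ near zero. For $\lambda\ge1$, put $f=g-g*\psi_{1/\lambda}$, where $\psi_{1/\lambda}=\lambda\psi(\lambda\,\cdot)$. Then $|f|\le\mathbf C$, and $g-f$ is Lipschitz with constant $\mathbf C\lambda$. All moments of $\psi$ of positive order vanish. Taylor's formula applied to the Gaussian density therefore gives, for every integer $k\ge1$,
$$|\mathbb Ef(x+sN^*)|\le\mathbf C_k(\lambda s)^{-k},\qquad x\in\mathbb R,\ s>0.\tag{14}$$

Fix an integer $k\ge32/H$ and a power of two $m\ge k^2+2k$. We shall prove that
$$\mathbb E[Y_Jf(c)^{2m}]\le\mathbf C\lambda^{-k/8}.\tag{15}$$
Cut $[0,1]$ into $N=\lceil\lambda^{1/(8k)}\rceil$ equal intervals $J_l$, and put $\xi_l=N\,Y_{J\cap J_l}f(c)$. Then $|\xi_l|\le\mathbf C$ and $Y_Jf(c)^2\le N^{-1}\sum_l\xi_l^2$. Raise this inequality to the power $m$ and expand.

The terms with fewer than $2k$ distinct indices contribute at most $\mathbf CN^{2k-m}\le\mathbf C\lambda^{-k/8}$. Every other term contains $k$ distinct indices $l_1,\dots,l_k$ of the same parity, whose intervals are at mutual distance at least $1/N$. Bounding its other factors by a constant, we are left with
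$$\mathbb E\prod_{i=1}^k\xi_{l_i}^2=N^{2k}\int_{\prod_i(J\cap J_{l_i})^2}\mathbb E\prod_{i=1}^kf(Z_c(t_i))f(Z_c(t_i'))\,dt\,dt'.$$
The region where $|t_i-t_i'|<\lambda^{-1/4}$ for all $i$ contributes at most $\mathbf C(N\lambda^{-1/4})^k\le\mathbf C\lambda^{-k/8}$. Outside it, $|t_i-t_i'|\ge\lambda^{-1/4}$ for some $i$. By (13), the conditional standard deviation of $Z_c(t_i)$ given the other $2k-1$ variables is then at least
$$\mathbf C^{-1}\lambda^{-1/4}N^{2-2k}\ge\mathbf C^{-1}\lambda^{-1/2}.$$
By (14), the integrand is $O(\lambda^{-k/2})$ there. This proves (15).

Now let $h=|b-c|$, $\lambda=h^{-H/2}$ and $q=2m$. Using (15) for $f$ and (3) for $g-f$, we get
$$\mathbb E|Y_Jg(b)-Y_Jg(c)|^q\le\mathbf C\big(\lambda^{-k/8}+(\lambda h^H)^q\big)\le\mathbf Ch^2.$$
By (7), the same bound holds for $F_Tg$. Thus $\mathbb E[\omega_j(F_Tg)^q]\le\mathbf C2^{-j}$, and we take $\delta=1/q$. $\square$

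We need continuity of the integrals themselves, and not only of a modification. Call $g$ *regular* if, for each $T$, almost surely, the integrals defining $F_Tg(c)$ converge absolutely for all $c\in I$ and are continuous in $c$. The regular functions form a vector space.

**Lemma 4.4** *Let $g_n$ be regular. Suppose that $g_n\to g$ pointwise, either boundedly or with $0\le g_n\uparrow g\in L^2(\phi(x)dx)$. If, for each $T$,*
$$\lim_{m\to\infty}\sup_n\sum_{j\ge m}\|\omega_j(F_Tg_n)\|_2=0,$$
*then $g$ is regular. In particular, every bounded Borel function is regular.*

*Proof of Lemma 4.4.* For every path and every $c$, $F_Tg_n(c)\to F_Tg(c)\in(-\infty,\infty]$. By Fatou's lemma, $\Omega_m=\liminf_n\sum_{j\ge m}\omega_j(F_Tg_n)$ decreases to zero almost surely. Also $F_Tg(a)$ is almost surely finite. By (9), $F_Tg$ is then finite on $I$, and its modulus of continuity at $2^{-m}$ is at most $3\Omega_m$.

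Bounded continuous functions are regular. The last assertion therefore follows from Lemma 4.3 and the monotone class theorem. $\square$

*Proof of Theorem 3.2, cases (i) and (ii).* It suffices to prove that
$$\lim_{m\to\infty}\ \sup_{T\ge1}\ \sup_{|f|\le|g|}\ \sum_{j\ge m}\|\omega_j(F_Tf)\|_2=0.\tag{16}$$
Indeed, Lemma 4.4 applied to $g^\pm\wedge n$ then shows that $g$ is regular. Covering $(0,\infty)$ by countably many intervals gives the assertion about paths. Next, (9) gives tightness and $\sup_T\|\sup_I|F_Tg|\|_2<\infty$, hence (2). Theorem A identifies the limit.

In case (i), put $A_m=2^{\delta2^{m-1}}$ and split $f$ according to whether $|g|\le A_m$. Apply Lemma 4.3 to the first part. Apply (12) and the Cauchy–Schwarz inequality to the second. This gives
$$\sum_{2^m\le j<2^{m+1}}\|\omega_j(F_Tf)\|_2\le\mathbf CA_m^{-1}+\mathbf C2^{m/2}\|g1_{\{|g|>A_m\}}\|_{2,\phi}.$$
We check that the right side is summable in $m$. We have
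$$\sum_m2^{m/2}\|g1_{\{|g|>A_m\}}\|_{2,\phi}\le\mathbf C\sum_l2^{l/2}\|g1_{\{A_l<|g|\le A_{l+1}\}}\|_{2,\phi}\le\mathbf C\Big(\sum_l\frac{2^l}{w(A_l)}\Big)^{1/2}\Big(\int g^2w(|g|)\phi\Big)^{1/2}.$$
This is finite by (1), since $2^l/w(A_l)\le\mathbf C\int_{A_{l-1}}^{A_l}dx/(xw(x))$. Hence (16) holds.

In case (ii), take $p_H=2+4/\delta$ and split according to whether $|g|\le2^{\delta j/2}$. For the second part use the trivial bound $\|\omega_j(F_Tf)\|_2\le\mathbf C2^{j/2}\|f\|_{2,\phi}$. We obtain
$$\|\omega_j(F_Tf)\|_2\le\mathbf C2^{-\delta j/2}+\mathbf C2^{-j/2}\big(\mathbb E|g(N^*)|^{p_H}\big)^{1/2},$$
and (16) follows again. $\square$

#### 4.3.2 Second order increments

Assume (K2). Pitt ([16], Lemma 7.1) showed that, for $0<r\le|t|$, the conditional variance of $b_H(t)$ given $\{b_H(s):|s-t|\ge r\}$ is a positive constant times $r^{2H}$. If $r\le|s-t|\le t_0$ and $b,c\in I$, the points $s$, $s+b$, $s+2b$, $t+c$ and $t+2c$ are all at distance at least $r$ from $t$. By stationarity, it follows that
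$$\operatorname{var}\big(Z_c(t)\mid Z_b(s):\ b\in I,\ r\le|s-t|\le t_0\big)\ge\mathbf C^{-1}r^{2H},\qquad0<r\le t_0.\tag{17}$$

We decompose $g$ according to the size of its argument. Let $E_1=[-1,1]$, and $E_M=\{M/2<|x|\le M\}$ for $M=2,4,8,\dots$ Let $j(M)$ be the least integer with $2^{-j(M)}\le\kappa M^{-1/H}$, where the small constant $\kappa\le t_0/2$ is fixed below. This is the classical length scale of an excursion to level $M$; see Pickands [15].

**Lemma 4.5** *There is $\eta>0$ such that, if $g$ vanishes outside $E_M$, then*
$$\|\omega_j(F_Tg)\|_2\le\mathbf C\,2^{-\eta|j-j(M)|}\|g\|_{2,\phi}$$
*for all $j\ge0$ and $T\ge1$, with $\mathbf C$ independent of $M$.*

*Proof of Lemma 4.5.* Choose $\gamma\in(0,1)$ with $H(1+2\gamma)<1$. Put $\theta=\gamma H/3$, and fix a power of two $q\ge4/\theta$. Write $\tau=2^{-j(M)}$, and let $K=[c_0,c_0+\tau]$ be one of the $1/\tau$ dyadic subintervals of $I$ of that length. For $0\le l<1/\tau$, set
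$$J_l=J\cap[l\tau,(l+1)\tau],\qquad V_l=Z_{c_0}((l-1)\tau).$$

*Step 1: one cell.* Fix $l$, and write $\|\cdot\|_{p,x}$ for the $L^p$ norm conditional on $V_l=x$. Define
$$\zeta(s,r)=M\big(Z_{c_0+\tau r}((l+s)\tau)-V_l\big),\qquad(s,r)\in[0,1]^2.$$
By (3), we can choose $\kappa$ so that $\mathbb E\zeta^2\le1$, and $\zeta$ is $H$-Hölder in $L^2$ uniformly in $M$. Given $V_l=x$, the mean of $\zeta$ is $-x\,\mathbb E[\zeta^2]/(2M)$. Conditioning reduces variances, so
$$\|\zeta(s,r)-\zeta(s,r')\|_{2q,x}\le\mathbf C(1+|x|/M)|r-r'|^H.\tag{18}$$
By the Dudley and Borell inequalities, the supremum of the conditionally centered field has Gaussian tails, uniformly in all parameters.

We next apply Berman's Fourier method [4] under the conditional law. Let $0\le s_1<\dots<s_{2q}\le1$. Put $d_i=s_i-s_{i-1}$ for $2\le i\le2q$, and $d_1=d_{2q+1}=1$. Let $Q(u)$ be the conditional variance of $\sum u_i\zeta(s_i,r)$. By (17),
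$$\det Q\ge\mathbf C^{-1}\prod_id_i^{2H},\qquad Q(u)\ge\mathbf C^{-1}u_i^2\min(d_i,d_{i+1})^{2H}\quad\text{for each }i.$$
The second bound controls $\prod_i(1+|u_i|^\gamma)e^{-Q(u)/4}$, and the first controls $\int e^{-Q(u)/4}du$. Together they give
$$\int_{\mathbb R^{2q}}\prod_i(1+|u_i|^\gamma)\,e^{-Q(u)/2}du\le\mathbf C\prod_id_i^{-H(1+2\gamma)},$$
which is integrable in $(s_i)$.

By the Fourier formulas for moments of occupation densities ([9], §§21 and 25), $\zeta(\cdot,r)$ has an occupation density $\ell_r$ on the set of times corresponding to $J_l$, and
$$\|\ell_r(y)\|_{2q,x}\le\mathbf C,\qquad\|\ell_r(y)-\ell_r(y')\|_{2q,x}\le\mathbf C|y-y'|^\gamma.$$
The conditional mean plays no role here, since it does not affect the modulus of a characteristic function.

Convolve $\ell_r$ and $\ell_{r'}$ with a smooth compactly supported density at scale $1/\lambda$. Using (18) for the smoothed terms, we get
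$$\|\ell_r(y)-\ell_{r'}(y)\|_{2q,x}\le\mathbf C\lambda^{-\gamma}+\mathbf C\lambda^2(1+|x|/M)|r-r'|^H.$$
With $\lambda=|r-r'|^{-H/3}$, this is at most $\mathbf C(1+|x|/M)|r-r'|^\theta$.

Suppose now that $x+y/M\in E_M$. Then $|x|/M\le1+|y|$, so the conditional mean of $\zeta$ is bounded by $(1+|y|)/2$. The event $\{\sup|\zeta|\ge|y|\}$ therefore has conditional probability at most $\mathbf Ce^{-y^2/\mathbf C}$, and $\ell_r(y)$ vanishes outside it. By Hölder's inequality there is a constant $\kappa_1>0$ such that
$$\|\ell_r(y)\|_{q,x}\le\mathbf Ce^{-\kappa_1y^2},\qquad\|\ell_r(y)-\ell_{r'}(y)\|_{q,x}\le\mathbf C|r-r'|^\theta e^{-\kappa_1y^2}.$$
Put $G(x)=\int|g(x+y/M)|e^{-\kappa_1y^2}dy$. Since $Y_{J_l}g(c_0+\tau r)=\tau\int g(x+y/M)\ell_r(y)\,dy$, we obtain, for $b,c\in K$,
$$\|Y_{J_l}g(c)\|_{q,x}\le\mathbf C\tau G(x),\qquad\|Y_{J_l}g(b)-Y_{J_l}g(c)\|_{q,x}\le\mathbf C\tau\Big(\frac{|b-c|}\tau\Big)^\theta G(x).\tag{19}$$

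*Step 2: summing the cells.* Suppose that variables $U_l\ge0$ satisfy $\mathbb E[U_l^4\mid V_l=x]^{1/4}\le A\tau G(x)$. We claim that
$$\mathbb E\Big(\sum_lU_l\Big)^2\le\mathbf CA^2\tau\|g\|_{2,\phi}^2.\tag{20}$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_lU_l\Big)^2\le\sum_l\Xi_lU_l^2,\qquad\Xi_l=\sum_{l'}e^{(V_{l'}^2-V_l^2)/8}.$$
If $\varrho$ is the correlation of $V_l$ and $V_{l'}$, then
$$\mathbb E\big[e^{(V_{l'}^2-x^2)/4}\mid V_l=x\big]=\sqrt{\frac2{1+\varrho^2}}\,\exp\Big(-\frac{x^2(1-\varrho^2)}{4(1+\varrho^2)}\Big).$$
The process $Z_1$ has a spectral density, so $|\rho(\cdot,1,1)|<1$ away from zero. With (4), this gives $1-\varrho^2\ge\mathbf C^{-1}|l-l'|^{2H}M^{-2}$. Hence
$$\|\Xi_l\|_{2,x}\le\mathbf C\sum_{|d|\le1/\tau}\exp\Big(-\frac{x^2|d|^{2H}}{\mathbf CM^2}\Big).$$
This is bounded if $|x|\ge M/4$ or $M=1$, and it is always at most $\mathbf CM^{1/H}$. If $M\ge2$, $|x|<M/4$ and $x+y/M\in E_M$, then $|y|\ge M/4$. Thus $\|\Xi_l\|_{2,x}\le\mathbf C(1+|y|)^{1/H}$ whenever $z=x+y/M\in E_M$. For such $z$ we also have $\phi(x)\le\phi(z)e^{|y|}$. Therefore
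$$\mathbb E[\Xi_lU_l^2]\le A^2\tau^2\int\|\Xi_l\|_{2,x}G^2(x)\phi(x)\,dx\le\mathbf CA^2\tau^2\iint g^2(z)\phi(z)(1+|y|)^{1/H}e^{|y|-\kappa_1y^2}dy\,dz.$$
Summing over the $1/\tau$ values of $l$ proves (20).

*Step 3: conclusion.* Take first $U_l=|Y_{J_l}g(c)|$. By (19), (20) and (7), $\mathbb E[F_Tg(c)^2]\le\mathbf C\tau\|g\|_{2,\phi}^2$. So $\|\omega_j(F_Tg)\|_2^2\le\mathbf C2^j\tau\|g\|_{2,\phi}^2$, which settles the case $j\le j(M)$.

For $j>j(M)$, the interval $K$ contains $n=2^j\tau$ dyadic intervals of length $2^{-j}$. Let $U_l$ be the largest absolute increment of $Y_{J_l}g$ over them. By (19), we can use (20) with $A=\mathbf Cn^{1/q-\theta}$. Apply (8) to the blocks, and then sum over the $1/\tau$ intervals $K$. The result is
$$\|\omega_j(F_Tg)\|_2^2\le\mathbf Cn^{4/q-2\theta}\|g\|_{2,\phi}^2\le\mathbf Cn^{-\theta}\|g\|_{2,\phi}^2.$$
The lemma holds with $\eta=\theta/2$. $\square$

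*Proof of Theorem 3.2, case (iii).* By Lemmas 4.4 and 4.5, every square integrable $g$ with bounded support is regular. Since $Z$ is bounded on $[0,T]\times I$, every square integrable $g$ is regular. We shall prove that
$$\mathbb P\Big(\sup_I|F_Tg|>y\Big)\le\mathbf C\|g\|_{2,\phi}^2\,y^{-2}+\mathbf CT^{-1}.\tag{21}$$
This gives (2). It also gives tightness as $T\to\infty$: the family $F_T(g1_{\{|g|\le A\}})$ is tight by Lemma 4.3 and (9), and (21) makes the remainder small when $A$ and $T$ are large. Theorem A then finishes the proof.

To prove (21), we may assume that $\|g\|_{2,\phi}=1$ and $T\ge e^4$. Let $M_*$ be the largest power of two with $M_*^2\le\frac14\log T$. Write $g=f_1+f_2+f_3$, where the three terms are supported in $\{|x|\le M_*\}$, $\{M_*<|x|\le16M_*\}$ and $\{|x|>16M_*\}$.

*Low levels.* Let $t_1<\dots<t_4$ lie in an interval of length $t_0$. By (17), the density of $(Z_c(t_i))_{i\le4}$ is at most $\mathbf C\prod_{i=2}^4(t_i-t_{i-1})^{-H}$. Cutting $J$ into such intervals, we get
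$$\|Y_Jf_1(c)\|_4\le\mathbf C\int|f_1|\,dx\le\mathbf CM_*^{1/2}e^{M_*^2/4}\le\mathbf CT^{1/8}.$$
By (7) and (10), it follows that
$$\mathbb E[\omega_j(F_Tf_1)^4]\le\mathbf C(2^{-j}+2^jT^{-1/2}).$$
For $j\le j(M_*)$ this is at most $\mathbf C2^{-j}$, because $2^{j(M_*)}\le\mathbf C(\log T)^{1/(2H)}$. For the other indices, Lemma 4.5 gives
$$\sum_{j>j(M_*)}\|\omega_j(F_Tf_1)\|_2\le\mathbf C\sum_{M\le M_*}(M/M_*)^{\eta/H}\le\mathbf C,$$
where $M$ runs over powers of two. By (9), $\|\sup_I|F_Tf_1|\|_2\le\mathbf C$.

*Intermediate levels.* The function $f_2$ is supported in four of the sets $E_M$. Lemma 4.5 and (9) give $\|\sup_I|F_Tf_2|\|_2\le\mathbf C$.

*High levels.* We have $(16M_*)^2>16\log T$, and $\mathbb P(\sup_{[0,1]\times I}|Z|>x)\le\mathbf Ce^{-x^2/4}$. So $|Z|\le16M_*$ on $[0,T]\times I$ outside an event of probability at most $\mathbf C/T$. Outside that event $F_Tf_3$ is a constant, of modulus at most $\sqrt T\,\mathbb P(|N^*|>16M_*)^{1/2}\le\mathbf C$.

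Chebyshev's inequality now gives (21). $\square$

#### 4.3.3 Necessity of the integral test

*Proof of Theorem 3.3.* Since $\varphi\in C^4$, the paths $t\mapsto Z_c(t)$ are $C^2$.

*Step 1: tangencies.* Fix an integer $k\ge1$. We show that, almost surely, there are $t^*>0$ and $c^*\in I$ with
$$Z_{c^*}(t^*)=k,\qquad\partial_tZ_{c^*}(t^*)=0.\tag{22}$$
Let $m_\varphi$ and $s_\varphi^2>0$ be the mean and the variance of $\varphi$, and let $c_0=a+1/2$. For $Q(x)=A(s_\varphi^2c_0^2-x^2)$ with $A>0$, put
$$\Psi(t,c)=\int u_{t,c}\,Q=A\sigma_{2H}^{-1}c^{2-H}\big[s_\varphi^2(c_0^2-c^2)-(t-cm_\varphi)^2\big].$$
Choose first $L$ and then $A$ so large that
$$\Psi(\pm L,\cdot)<-1\text{ on }I,\qquad\Psi(\cdot,a+1)<-1,\qquad\max_{|t|\le L}\Psi(t,a)>k+1.$$
By (5), the functional $u\mapsto\int uQ$ is bounded on the span of the $u_{t,c}$ with $(t,c)\in[-L,L]\times I$. So $\Psi$ belongs to the Cameron–Martin space of $Z$ on this rectangle. Consequently, the event that $|Z-\Psi|<1$ on the rectangle has positive probability.

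On this event, the continuous function $c\mapsto\max_{|t|\le L}Z_c(t)$ takes the value $k$, and the corresponding maximum is attained in $(-L,L)$. The field is Gaussian and stationary in $t$, and its correlations tend to zero, so it is ergodic under time shifts. Some translate of the event therefore occurs in $\{t>0\}$ almost surely. This proves (22).

*Step 2: a singular profile.* For $i\ge1$, put
$$w_i=w(2^{i+1}),\qquad s_i=\sum_{l=1}^i\frac1{w_l},\qquad r_i=\frac1{w_is_i},\qquad y_i=4^{-i}r_i^2.$$
The $y_i$ decrease and are at most $1/4$. As (1) fails, $s_i\to\infty$. By the Abel–Dini theorem, $\sum r_i=\infty$ and $\sum w_ir_i^2<\infty$.

Let $G_N=\sum_{i\ge N}2^i1_{(-y_i,y_i)}$. Since $G_N\le2^{i+1}$ on $\{y_{i+1}\le|x|<y_i\}$,
$$\int G_N^2\,w(G_N)\,dx\le8\sum_{i\ge N}w_ir_i^2.$$
Choose $N_k$ so that this is at most $2^{-k}$.

Near a point satisfying (22), $|Z_{c^*}(t)-k|\le K(t-t^*)^2$ for some finite random $K>0$. For large $i$, the path thus spends a time at least $\sqrt{y_i/K}$ within distance $y_i$ of $k$. As $\sum2^i\sqrt{y_i}=\sum r_i=\infty$, we obtain
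$$\int_0^TG_{N_k}(Z_{c^*}(t)-k)\,dt=\infty\qquad\text{for }T>t^*.\tag{23}$$

*Step 3: construction of $g$.* Choose $T_k\ge k$ such that (22) has a solution with $t^*<T_k$ with probability at least $1-1/k$. The function $G_{N_k}(\cdot-k)$ is an increasing pointwise limit of nonnegative $C^\infty$ functions. By (23) and monotone convergence, one of them, say $f_k$, satisfies
$$\mathbb P\Big(\sup_{c\in I}\frac1{T_k}\int_0^{T_k}f_k(Z_c(t))\,dt\ge k\Big)\ge1-\frac2k.$$
The support of $f_k$ lies in $[k-1/4,k+1/4]$. Hence $f=\sum f_k$ is $C^\infty$, and $\int f^2w(f)\,dx\le1$.

Put $g=f-\mathbb Ef(N^*)$. Since $|g|\le\max(f,\mathbb Ef(N^*))$, the moment condition holds. Since $g\ge f_k-\mathbb Ef(N^*)$, self-similarity gives the stated divergence with $\varepsilon_k=1/T_k$. The almost sure assertion follows by passing to a subsequence. $\square$

### 4.4 Almost sure convergence and estimation of $H$

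*Proof of Corollary 3.1.* Apply (2) with $I=[1,2]$, $\varepsilon=2^{-k}$ and $y=k^{3/4}$. By the Borel–Cantelli lemma, $S_g(\varepsilon)=O(\log^{3/4}(1/\varepsilon))$ almost surely. $\square$

*Proof of Corollary 3.2.* The variable $g_\beta(N^*)$ has a moment of some order greater than $2$ if $\beta>-1/2$, and moments of all orders if $\beta\ge0$. So Theorem 3.2 applies to $g_\beta$. The two constraints on $\mu$ give
$$\hat H_\beta(\mu)-H=\int\frac1\beta\log\big(1+\beta\sqrt{\varepsilon c}\,S_{g_\beta}(\varepsilon c)\big)\,\mu(dc),$$
where the integrand is read as $\sqrt{\varepsilon c}\,S_{g_0}(\varepsilon c)$ when $\beta=0$. Part 1) follows from Corollary 3.1.

By tightness in $C(I)$, uniformly in $\mu\in\mathcal M$,
$$\frac{\hat H_\beta(\mu)-H}{\sqrt\varepsilon}=\int\sqrt c\,S_{g_\beta}(\varepsilon c)\,\mu(dc)+O_p(\sqrt\varepsilon).$$
The set $\mathcal M$ is compact and metrizable for weak convergence, and $(f,\mu)\mapsto\int f\,d\mu$ is continuous on $C(I)\times\mathcal M$. Since $(S_{g_\beta}(\varepsilon\,\cdot),\mu_\varepsilon)\Rightarrow(X_{g_\beta},\mu)$, part 2) follows from the continuous mapping theorem. $\square$

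**Final remark:** For $C^4$ kernels, (1) describes exactly which weighted moment conditions are sufficient. It is not a necessary condition on an individual function $g$. When $H<1/2$ and the kernel satisfies (K0) but not (K1), we do not know the best moment condition.
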